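# Truncation Thresholds and Joint Limit Laws for the Generalized Partially Functional Linear Model with Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiao, Li and Liu state that, with an unknown link and $m=o(n^{1/4})$ principal components, the standardized squared errors of several functional slopes are asymptotically independent standard normal variables, just as for a known link. We determine when any estimator can achieve this limit locally uniformly. We assume Gaussian errors, known principal components, uncorrelated scores and $m=o(n^{1/4})$, and work in a shrinking neighborhood of the identity link and zero slopes. Suppose that the link has Sobolev smoothness $s\ge2$, the efficient information is bounded below, and linear combinations of the scores have comparable $L^p$ and $L^2$ norms. Then the limit is attainable for all such designs if and only if $m/n^{2/(sp+1)}\to\infty$. For sub-Gaussian scores the condition is $m/\log^2n\to\infty$, and it is needed even for independent Gaussian functional predictors. We also characterize the joint limit laws of squared errors that admit a centered Gaussian approximation. Once the bound on the information is dropped, each of these laws is the exact local minimax law of a fixed design with bounded, uncorrelated predictors. The normal laws among them are exactly those whose covariance lies in the closure of the completely positive semidefinite cone.

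**Keywords:** functional data analysis; unknown link function; minimax lower bound; $\Lambda(p)$ set; Gaussian quadratic form

**MSC:** 62R10; 62G20; 62C20

## 1. Introduction

In 2005, Müller and Stadtmüller [1] obtained a normal limit for a weighted squared distance $d_G^2$ between the estimated and true slopes of a generalized functional linear model. They also treated an estimated link. In 2021, Xiao, Wang and Liu [2] considered several functional and scalar predictors with a known link. In 2023, Xiao, Li and Liu [3] allowed the link to be unknown. For a common truncation level $m\to\infty$ with $m=o(n^{1/4})$, their Theorem 2 includes the assertion

$$\left(\frac{n\,d_G^2(\hat\beta_j,\beta_j)-m}{\sqrt{2m}}\right)_{j=1}^d\xrightarrow{D}N(0,I_d).\tag{1}$$

According to (1), estimating the link changes neither the size of the errors nor their dependence.

In fixed dimension the cost of an unknown function is well understood. In 1988, Speckman [4] studied it for partially linear models, and in 1997, Carroll et al. [5] did so for generalized partially linear single-index models. The part of a predictor that is explained by the index is lost for estimation. In 2011, Chen, Hall and Müller [6] proved polynomial prediction rates for functional index models. In 2022, Balasubramanian, Müller and Sriperumbudur [7] obtained rates for the slope with a Gaussian functional predictor. In 2024, Sawaya, Uematsu and Imaizumi [8] proved normal limits for finitely many coordinates of a high-dimensional index. These results do not decide whether (1) is attainable, since it specifies a squared error of order $m$ to within $o(\sqrt m)$.

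The possible limits of Gaussian quadratic forms have also been studied. In 1961, Sevast'yanov [9] described them for one form, and in 1999, Arcones [10] treated several forms. In our problem the forms are nonnegative. This leads to the completely positive semidefinite cone, studied in 2015 by Laurent and Piovesan [11]. In 2019, Dykema, Paulsen and Prakash [12] gave small examples which imply that this cone is not closed in general.

In this paper we find the cost of the link at the scale of (1). In the worst well-conditioned design, its order is $n^{1/(sp+1)}$ under a moment condition of order $p$, and $\log n$ for sub-Gaussian scores. The limit (1) is attainable for all these designs exactly when the fluctuation $\sqrt m$ dominates the cost. Thus (1) requires a *lower* bound on the number of components. We then describe all the laws that can replace $N(0,I_d)$ under a centered Gaussian approximation, and construct a design for each.

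The statistical results assume Gaussian errors, known principal components, uncorrelated scores and $m=o(n^{1/4})$. They concern convergence that is uniform near the identity link and zero slopes. The lower bounds apply to every estimator, but they do not exclude (1) at an individual parameter value.

Section 2 states the published results that we use. Section 3 gives the model and an estimator. The theorems are proved in Section 4 and applied to the conditions of [3] in Section 5. Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm.

(P1) In 1955, Anderson [13] proved that $P(G+x\in\mathcal K)\le P(G\in\mathcal K)$ for every centered Gaussian vector $G$, symmetric convex set $\mathcal K$ and vector $x$.

(P2) In 1989, Bourgain [14] proved the following for $2<p<\infty$. Among any $N$ orthogonal functions bounded by one on a probability space, there are at least $c_pN^{2/p}$ that satisfy $\|\sum a_k\varphi_k\|_p\le C_p\|a\|$ for all coefficients $a$.

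Apply this to the exponentials with frequencies in each interval $[2^i,2^{i+1})$. Combine the selected sets by the Littlewood–Paley inequality $\|\sum_i f_i\|_p\le C_p(\sum_i\|f_i\|_p^2)^{1/2}$ for dyadic frequency blocks [15]. Taking real parts gives positive integers $l_1<l_2<\cdots$ with

$$l_k\le C_pk^{p/2},\qquad \Big\|\sum_k a_k\cos(2\pi l_k\,\cdot)\Big\|_p\le C_p\|a\|.\tag{2}$$

For $p=2$, take $l_k=k$.

(P3) Bernstein's inequality [15] gives $\|f'\|_\infty\le2\pi l\|f\|_\infty$ for a trigonometric polynomial of period one and degree $l$. Hence $\|f\|_\infty$ is at most twice the maximum of $|f|$ over $7l$ equally spaced points.

(P4) Let $B$ and $\tilde B$ be positive definite. If

$$\|B^{-1/2}\tilde BB^{-1/2}-I\|_F+\|B^{1/2}x\|\to0,$$

then the total variation distance between $N(x,\tilde B^{-1})$ and $N(0,B^{-1})$ tends to zero, whatever the dimension. This follows from the Gaussian Kullback–Leibler formula and Pinsker's inequality.

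(P5) The completely positive semidefinite cone $\mathcal{CS}_d$ [11] consists of the matrices $(\operatorname{tr}A_iA_j)_{i,j\le d}$, where $A_1,\dots,A_d$ are real positive semidefinite matrices of any common size.

## 3. Model and Estimation

We observe $n$ independent copies of $(Y,X_1,\dots,X_d,Z)$, where the $X_j$ are random curves and $Z$ is a scalar predictor. A *design* is the law of $(X_1,\dots,X_d,Z)$. Neither the design nor $d$ depends on $n$.

### 3.1. Abbreviations and Notation

**Table 1.** Abbreviations and recurring symbols.

| Symbol | Meaning |
|---|---|
| PSD | Positive semidefinite |
| TV | Total variation |
| $\Phi$ | Standard normal distribution function |
| $m$ | Number of components kept for each predictor |
| $s$, $p$ | Smoothness of the link, moment order of the scores |
| $T_j$ | Scaled squared error of the $j$-th slope |
| $F_n$ | Minimax joint distribution function of the errors |

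### 3.2. Model

Consider

$$Y=g\Big(Z+\sum_{j=1}^d\int X_j(t)\beta_j(t)\,dt\Big)+\varepsilon,\tag{3}$$

where $\varepsilon\sim N(0,1)$ is independent of the predictors and $Z$ is uniform on $[0,1]$. The coefficient of $Z$ is fixed at one to identify the scale of the index.

Write $X_j=\sum_k\lambda_{jk}^{1/2}\xi_{jk}\rho_{jk}$, with known eigenvalues $\lambda_{jk}>0$ and eigenfunctions $\rho_{jk}$. The slopes and their estimates lie in the span of the first $m=m_n$ eigenfunctions, so there is no truncation bias. Put $\chi_{jk}=\lambda_{jk}^{1/2}\int\beta_j\rho_{jk}$. Collect the scores and coefficients with $k\le m$ into $\xi,\chi\in\mathbb R^{dm}$, so that the index is $Z+\chi^T\xi$. A subscript $j$ on such a vector denotes its $m$ coordinates for predictor $j$.

Write $g(u)=u+f(u)$, where $f$ is twice continuously differentiable and has period one. Let $f_l$ be the $L^2$ norm of its Fourier component of frequency $l$. For fixed $s\ge2$, the parameter set is

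$$\Theta_n=\Big\{(\chi,f):\ \|\chi\|\le n^{-0.31},\quad \|f\|_\infty+\|f'\|_\infty\le n^{-0.2},\quad \sum_{l\ge1}l^{2s}f_l^2\le1\Big\}.$$

For $m=o(n^{1/4})$, the two radii exceed the usual estimation errors $\sqrt{m/n}$ and $n^{-s/(2s+1)}$ by powers of $n$.

Define $T_j=n\|\hat\chi_j-\chi_j\|^2$ and $T=(T_1,\dots,T_d)$. The distance $d_G^2$ carries the weight $g'^2$, so

$$n\,d_G^2(\hat\beta_j,\beta_j)=\{1+O(n^{-0.2})\}T_j\quad\text{on }\Theta_n.$$

In all limits below, the ratio of centering to scale is $O(\sqrt m)=o(n^{0.2})$. We may therefore use $T_j$ in place of $n\,d_G^2$.

Convergence is called *uniform* if it holds along every sequence of parameters from $\Theta_n$. With inequalities read coordinatewise, define

$$F_n(t)=\sup_{\hat\chi}\ \inf_{(\chi,f)\in\Theta_n}P(T\le t),\qquad t\in\mathbb R^d.$$

The supremum includes randomized estimators and estimators that know the design. If some estimator satisfies (1) uniformly, then

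$$\liminf_nF_n(m\mathbf 1+\sqrt{2m}\,t)\ge\prod_{j=1}^d\Phi(t_j).\tag{4}$$

### 3.3. Estimation

The upper bounds use one Gauss–Newton step from the identity link and zero slopes.

**Step 1** Choose a degree $K$. Let $\phi(u)$ contain the functions $1$, $\sqrt2\cos(2\pi lu)$ and $\sqrt2\sin(2\pi lu)$ for $1\le l\le K$.

**Step 2** Regress $Y_i-Z_i$ on $W_i=(\xi_i,\phi(Z_i))$ by least squares, where $\xi_i$ here denotes the score vector of subject $i$.

**Step 3** Take the coefficient of the scores as $\hat\chi$. Set $\hat\chi=0$ if the regression is singular.

## 4. Asymptotic Properties

Conditions (A1) and (A2) are assumed in all the statistical results. Conditions (A3) and (A4) are assumed only where stated.

- **(A1)** $m\to\infty$, $m=o(n^{1/4})$, and truncation does not split an eigenspace, that is, $\lambda_{jm}>\lambda_{j,m+1}$.
- **(A2)** $E\xi=0$, $E\xi\xi^T=I$ and $E\|\xi\|^4=O(m^2)$.
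- **(A3)** $E\operatorname{Cov}(\xi\mid Z)\succeq\kappa^{-1}I$ for a constant $\kappa$ and all $m$.
- **(A4)** For a given $p\in[2,\infty)$ and a constant $B$, $\|a^T\xi\|_p\le B\|a\|$ for all $m$ and $a$. The case $p=\infty$ denotes the sub-Gaussian condition $\|a^T\xi\|_q\le B\sqrt q\,\|a\|$ for all $q\ge2$.

**Remark 1.** *The growth condition in (A1) is that of [3]. Condition (A2) removes collinearity between the functional predictors, so that any failure of (1) is due to the link. Condition (A3) bounds the efficient information from below. No smoothness of $E(\xi\mid Z)$ is assumed.*

### 4.1. Reduction to a Linear Model

**Lemma 1.** *Uniformly on $\Theta_n$, the TV distance between the law of the sample under (3) and its law under*

$$Y-Z=\chi^T\xi+f(Z)+\varepsilon\tag{5}$$

*tends to zero.*

**Proof.** The Kullback–Leibler divergence is

$$\frac n2E\{f(Z+\chi^T\xi)-f(Z)\}^2\le\frac n2\|f'\|_\infty^2\|\chi\|^2\le\frac12n^{-0.02}.$$

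Apply Pinsker's inequality. □

From now on we calculate under (5). For a regressor vector $W$, put $J=EWW^T$ and $\hat J=n^{-1}\sum_iW_iW_i^T$. Independence of the observations gives

$$E\|J^{-1/2}\hat JJ^{-1/2}-I\|_F^2\le n^{-1}E\|J^{-1/2}W\|^4.\tag{6}$$

For the estimator of Section 3.3, write $\chi^T\xi+f(Z)=\theta^TW+f_>(Z)$, where $f_>$ contains the frequencies above $K$. Given the predictors,

$$\sqrt n(\hat\theta-\theta)\sim N(\Delta,\hat J^{-1}),\qquad \Delta=\hat J^{-1}n^{-1/2}\sum_iW_if_>(Z_i).\tag{7}$$

**Lemma 2.** *Let $\psi$ be a finite vector of trigonometric basis functions, and put $f=c^T\psi$ and $W=(\xi,\psi(Z))$. Suppose that the prior $\sqrt n(\chi,c)\sim N(0,\Pi^{-1})$ gives $\Theta_n$ probability tending to one. Given the predictors, let $\tilde G$ be the first $dm$ coordinates of a $N(0,(\hat J+\Pi)^{-1})$ vector. Then, uniformly in $t$,*

$$F_n(t)\le P(\|\tilde G_j\|^2\le t_j\text{ for all }j)+o(1).$$

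**Proof.** Bound the infimum over $\Theta_n$ by the average under the prior conditioned on $\Theta_n$. Replacing (3) by (5), and then removing the conditioning, changes this average by $o(1)$ for every estimator and every $t$. Under (5), the posterior law of $\sqrt n\chi$ is a translate of the conditional law of $\tilde G$. The set $\{x:\|x_j\|^2\le t_j\text{ for all }j\}$ is symmetric and convex, so (P1) applies. □

Throughout, let $\tau^2=\sqrt m\log n$. By (A1),

$$\sqrt m/\tau^2\to0,\qquad m\tau^2/n=o(n^{-0.62}).\tag{8}$$

**Corollary 1.** *If $f=0$ is known, least squares on $\xi$ satisfies (1) uniformly. The corresponding minimax distribution function at $m\mathbf1+\sqrt{2m}\,t$ tends to $\prod_j\Phi(t_j)$.*

**Proof.** Take $W=\xi$. By (6), (7) and (P4), the scaled error is within $o(1)$ of $N(0,I)$ in TV. Its $d$ squared block norms are thus approximated by independent chi-square variables with $m$ degrees of freedom. For the matching bound, use Lemma 2 with no $\psi$ and $\Pi=\tau^{-2}I$, together with (8) and (P4). □

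### 4.2. The Sharp Truncation Threshold

The next lemma bounds how much of the scores can be explained by low frequencies. It is a dual form of Rudin's density bound for $\Lambda(p)$ sets [16].

**Lemma 3.** *Assume (A4), and let $H=E[\xi\phi(Z)^T]$ with $K\ge1$. Then*

$$\|H\|_F^2\le\begin{cases}4B^2(2K+1)^{2/p},&p<\infty,\\ 8eB^2\log(2K+1),&p=\infty.\end{cases}$$

**Proof.** Consider the Fejér kernel

$$\mathcal F(u)=\sum_{|l|\le2K}\Big(1-\frac{|l|}{2K+1}\Big)e^{2\pi ilu}.$$

It satisfies $0\le\mathcal F\le2K+1$ and $\int_0^1\mathcal F=1$. Hence $\|\mathcal F\|_{q/(q-1)}\le(2K+1)^{1/q}$.

Let $v(u)=E[\xi\,\mathcal F(u-Z)]$. The Fourier coefficients of $\mathcal F$ are at least $1/2$ for $|l|\le K$, so Parseval's identity gives $\|H\|_F^2\le4\int_0^1\|v(u)\|^2du$. By Hölder's inequality,

$$\|v(u)\|\le(2K+1)^{1/q}\sup_{\|a\|=1}\|a^T\xi\|_q.$$

Take $q=p$ in the first case and $q=2\log(2K+1)$ in the second. □

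Define

$$N_n=n^{1/(sp+1)}\quad(p<\infty),\qquad N_n=\log n\quad(p=\infty).$$

**Theorem 1.** *Consider the model of Section 3.2 under (A1), with $s\ge2$ and $p\in[2,\infty]$.*

*(i) Suppose that $m/N_n^2\to\infty$. For every design satisfying (A2)–(A4), the estimator of Section 3.3 with $K=\lceil n^{1/(2s+2/p)}\rceil$ satisfies (1) uniformly.*

*(ii) There are a design satisfying (A2)–(A4) with $\kappa=3$ and distinct eigenvalues for each predictor, and a constant $c_0>0$, such that for every $t$,*

$$F_n(m\mathbf1+\sqrt{2m}\,t)\le\Phi\Big(t_1-c_0\frac{\min\{N_n,m^{4/7}\}}{\sqrt m}\Big)\prod_{j=2}^d\Phi(t_j)+o(1).\tag{9}$$

*For this design, no estimator satisfies (1) uniformly unless $m/N_n^2\to\infty$. If $m=o(N_n^2)$, the left side of (9) tends to zero. The curves are bounded when $p<\infty$, and are independent Gaussian processes when $p=\infty$.*

**Proof.** (i) With $H$ as in Lemma 3,

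$$J=\begin{pmatrix}I&H\\H^T&I\end{pmatrix}.$$

Bessel's inequality and (A3) give $I-HH^T\succeq E\operatorname{Cov}(\xi\mid Z)\succeq\kappa^{-1}I$. Thus $J\succeq(1-\|H\|)I\succeq(2\kappa)^{-1}I$. Since $m+K=O(n^{1/4})$, the right side of (6) tends to zero.

The upper left block of $J^{-1}$ is $\Sigma=(I-HH^T)^{-1}\succeq I$. Lemma 3 yields

$$\operatorname{tr}(\Sigma-I)=\operatorname{tr}(\Sigma HH^T)\le\kappa\|H\|_F^2=O(N_n).$$

Least squares fitted values are an orthogonal projection, so the bias in (7) satisfies

$$\|\Delta\|^2\le\|\hat J^{-1}\|\sum_if_>(Z_i)^2=O_P(nK^{-2s})=O_P(N_n).$$

By (7) and (P4), the vector $\sqrt n(\hat\chi-\chi)$ is within $o(1)$ in TV of $w+e$, where

$$e=(\Sigma-I)^{1/2}z+\Delta_\chi .$$

Here $\Delta_\chi$ denotes the first $dm$ coordinates of $\Delta$. The vectors $w$ and $z$ are standard normal, independent of each other and of the predictors. Since $e$ is independent of $w$ and $\|e\|^2=O_P(N_n)$,

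$$\|w_j+e_j\|^2=\|w_j\|^2+O_P(\sqrt{N_n}+N_n)=\|w_j\|^2+o_P(\sqrt m).$$

All these bounds are uniform on $\Theta_n$, which proves (i).

(ii) *The designs.* Take $\lambda_{jk}=2^{-k}$ and trigonometric eigenfunctions. We construct trigonometric basis functions $\psi_k$ with increasing frequencies $l_k$, and a constant $h\in(0,1)$, such that

$$E[\xi_{jk}\psi_{k'}(Z)]=h\,\mathbf 1\{j=1,\ k=k'\}.\tag{10}$$

For $p<\infty$, take $l_k$ from (2) and $\psi_k(u)=\sqrt2\cos(2\pi l_ku)$. Let the $\zeta_{jk}$ be uniform on $[-\sqrt3,\sqrt3]$, independent of each other and of $Z$. Set

$$\xi_{1k}=\frac{\psi_k(Z)+\zeta_{1k}}{\sqrt2},\qquad \xi_{jk}=\zeta_{jk}\quad(j\ge2).$$

Then (A2) holds, $\operatorname{Cov}(\xi\mid Z)\succeq I/2$, and (10) holds with $h=2^{-1/2}$. Condition (A4) follows from (2) and Hoeffding's inequality for the $\zeta_{jk}$.

For $p=\infty$, let all the $\xi_{jk}$ be independent standard normal variables, and set

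$$Z=\sum_{k\ge1}2^{-k}\mathbf 1\{\xi_{1k}<0\}.$$

Then $Z$ is uniform, (A2) and (A4) hold, and $\operatorname{Cov}(\xi\mid Z)\succeq(1-2/\pi)I\succeq I/3$. Moreover,

$$E(\xi_{1k}\mid Z)=\sqrt{\frac2\pi}\operatorname{sign}\sin(2^k\pi Z)=\sqrt{\frac2\pi}\,\frac4\pi\sum_{i\text{ odd}}\frac{\sin(i2^k\pi Z)}i .$$

Thus (10) holds with $\psi_k(u)=\sqrt2\sin(2^k\pi u)$, $l_k=2^{k-1}$ and $h=4\pi^{-3/2}$.

*The prior.* Let $L$ be the largest integer such that

$$L\le m^{4/7},\qquad Ll_L^{2s}\le n/2 .$$

In both designs, $L$ is at least a constant multiple of $\min\{N_n,m^{4/7}\}$. In particular, $L\to\infty$. Put $f=\sum_{k\le L}c_k\psi_k$, and use the prior of Lemma 2 with $\Pi=\operatorname{diag}(\tau^{-2}I_{dm},I_L)$.

We check the three constraints in $\Theta_n$. The constraint on $\chi$ holds with probability tending to one by (8). The Sobolev sum is at most $l_L^{2s}\|c\|^2\le1/2+o_P(1)$. Finally, each value of $f$ or $f'$ is centered normal with variance $O(Ll_L^2/n)$. By (P3) and a union bound,

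$$\|f\|_\infty+\|f'\|_\infty=O_P\big(l_L\sqrt{L\log n/n}\big)=O_P\big((L/n)^{1/4}\sqrt{\log n}\big)=o_P(n^{-0.2}).$$

Here we used $l_L\le(n/L)^{1/4}$, $L\le n^{1/7}$ and $3/14>0.2$.

*The posterior.* By (10), the eigenvalues of $J$ lie in $[1-h,1+h]$. By (6), (8) and (P4), the precision matrix $\hat J+\Pi$ can be replaced by $J+\operatorname{diag}(0,I_L)$. This matrix is the identity except for the $L$ blocks

$$\begin{pmatrix}1&h\\h&2\end{pmatrix}$$

belonging to the pairs $(\chi_{1k},c_k)$.

Therefore $\tilde G$ can be replaced by a centered normal vector $G$ with independent coordinates. The first $L$ coordinates of $G_1$ have variance $1+a$, where $a=h^2/(2-h^2)>0$, and all other coordinates have variance one. For a standard normal $w$,

$$\|G_1\|^2=\|w_1\|^2+aL+O_P(\sqrt L),\qquad \|G_j\|^2=\|w_j\|^2\quad(j\ge2).$$

Since $L=o(m)$, Lemma 2 gives (9).

If $m/N_n^2$ does not tend to infinity, the shift in (9) is bounded away from zero along a subsequence. This contradicts (4). If $m=o(N_n^2)$, the shift tends to infinity. □

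### 4.3. The Possible Joint Limit Laws

We next ask what can replace the normalization and the limit in (1). Let $z_1,z_2,\dots$ be independent standard normal variables. For a symmetric Hilbert–Schmidt operator $A$ on $\ell^2$, define the $L^2$-convergent sum

$$Q(A)=\sum_{k,l}A_{kl}(z_kz_l-\delta_{kl}).$$

Then $E[Q(A)Q(A')]=2\operatorname{tr}(AA')$. Let $\mathcal L_d$ be the set of laws of

$$\big(Q(A_1)+\nu_1,\dots,Q(A_d)+\nu_d\big),\tag{11}$$

where the $A_j$ are PSD Hilbert–Schmidt operators, $\nu\sim N(0,C)$ is independent of $z$, and $C\in\overline{\mathcal{CS}_d}$.

The decomposition into a quadratic and a normal part goes back to [9,10]. The next theorem identifies the exact restriction imposed by nonnegativity.

**Theorem 2.** *A law on $\mathbb R^d$ is a weak limit of*

$$\big((\|G_{nj}\|^2-a_{nj})/b_{nj}\big)_{j=1}^d,$$

*for some finite-dimensional, jointly Gaussian, centered vectors $G_{n1},\dots,G_{nd}$ and constants $a_{nj}\in\mathbb R$, $b_{nj}>0$, if and only if it is a translate of a law in $\mathcal L_d$.*

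**Proof.** *Necessity.* Write $\|G_{nj}\|^2/b_{nj}=z^TA_{nj}z$ with $A_{nj}\succeq0$. Diagonalization gives $EQ(A)^4\le15\{EQ(A)^2\}^2$. The difference of two independent copies of $Q(A_{nj})$ is tight, and is again of the form $Q(A)$. The Paley–Zygmund inequality therefore shows that $\|A_{nj}\|_F$ is bounded. It follows that the means of the normalized variables converge, so it suffices to study $(Q(A_{nj}))_j$.

Rotate $z$ so that $S_n=\sum_jA_{nj}$ is diagonal with decreasing entries, and pad all matrices with zeros. Let $\|S_n\|_F\le M$, and let $P_k$ project onto the first $k$ coordinates. Since $0\preceq A_{nj}\preceq S_n$,

$$\operatorname{tr}(P_kA_{nj}P_k)\le M\sqrt k,\qquad \|(I-P_k)A_{nj}(I-P_k)\|\le M/\sqrt k .$$

Factoring through $A_{nj}^{1/2}$ gives

$$\|P_kA_{nj}(I-P_{k^2})\|_F^2\le M^2/\sqrt k.\tag{12}$$

Along a subsequence, each $A_{nj}$ converges entrywise to a PSD Hilbert–Schmidt operator $A_j$. Choose $k=k_n\to\infty$ so slowly that $\|P_{k^2}(A_{nj}-A_j)P_{k^2}\|_F\to0$. Together with (12), this yields

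$$\|A_{nj}-P_kA_jP_k-B_{nj}\|_F\to0,\qquad B_{nj}=(I-P_k)A_{nj}(I-P_k)\succeq0 .$$

Along a further subsequence, $(2\operatorname{tr}B_{ni}B_{nj})_{i,j}$ converges to some $C\in\overline{\mathcal{CS}_d}$. Every fixed linear combination of the $B_{nj}$ has bounded Frobenius norm and vanishing operator norm. Lyapunov's theorem and the Cramér–Wold device give $(Q(B_{nj}))_j\to N(0,C)$. This vector is independent of $(Q(P_kA_jP_k))_j$, so the limit has the form (11).

*Sufficiency.* Choose finite PSD matrices $B_j^{(r)}$ with $2\operatorname{tr}(B_i^{(r)}B_j^{(r)})\to C_{ij}$, and put

$$A_j^{(r)}=P_rA_jP_r\oplus r^{-1/2}(I_r\otimes B_j^{(r)}),$$

where the first summand is regarded as an $r\times r$ matrix. The second summands have the same Gram matrix as the $B_j^{(r)}$, and their operator norms tend to zero. If $\mu$ is the law (11), the same central limit argument gives

$$(Q(A_j^{(r)}))_j\xrightarrow{D}\mu,\qquad \sup_{r,j}\|A_j^{(r)}\|_F<\infty.\tag{13}$$

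Take $G_{rj}=(A_j^{(r)})^{1/2}z$. □

**Corollary 2.** *The law $N(0,R)$ belongs to $\mathcal L_d$ if and only if $R\in\overline{\mathcal{CS}_d}$.*

**Proof.** The third cumulant of coordinate $j$ in (11) is $8\operatorname{tr}A_j^3$. It vanishes only if $A_j=0$. □

### 4.4. Every Such Law Is a Local Minimax Law

Theorem 2 restricts the limits of $T$ whenever its distribution function is uniformly within $o(1)$ of that of the squared block norms of a centered Gaussian vector. We now show that an unknown link alone produces every law on this list. By Corollary 1, all the designs below give (1) when the link is known.

**Theorem 3.** *Consider the model of Section 3.2 under (A1).*

*(i) For every $\mu\in\mathcal L_d$, there are a design satisfying (A2), with bounded smooth curves uncorrelated with $Z$, and constants $a_m\in\mathbb R^d$, $b_m>0$, such that*

$$F_n(a_m+b_mt)\to\mu\big((-\infty,t]\big)\tag{14}$$

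*at every continuity point $t$. The estimator of Section 3.3 with $K=m$ satisfies $(T-a_m)/b_m\to\mu$ uniformly. Only $O(\log m)$ of the first $m$ truncation levels split an eigenspace. Condition (A3) need not hold.*

*(ii) Suppose that $R-\epsilon I\in\mathcal{CS}_d$ for some $\epsilon>0$. Then both limits in (i) hold for $\mu=N(0,R)$ in a design with bounded smooth curves satisfying (A2) and (A3), provided that $m=O(n^{1/(2s+4)})$. Its admissible truncation levels are the multiples of a fixed integer.*

**Proof.** *One block.* Given $k\times k$ PSD matrices $A_1,\dots,A_d$, put

$$D=(A_1^{1/2},\dots,A_d^{1/2}),\qquad \Sigma=I+D^TD,\qquad H=D^T(I+DD^T)^{-1/2}.$$

The singular value decomposition of $D$ gives

$$(I-HH^T)^{-1}=\Sigma,\qquad (I-H^TH)^{-1}=I+DD^T.\tag{15}$$

Define $k$ consecutive scores of each predictor by the $dk$-vector

$$H\psi(Z)+\Sigma^{-1/2}\zeta .$$

Here $\psi$ contains the next $k$ unused functions $\sqrt2\cos(2\pi lu)$, $l\ge1$, and $\zeta$ contains new independent uniform variables on $[-\sqrt3,\sqrt3]$. Scores outside the blocks are further independent uniform variables of the same kind.

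By (15), the scores have identity covariance. They are uncorrelated with $Z$ because only cosines are used, and $\|\xi\|^2=O(m)$ deterministically. Thus (A2) holds. Give a block ending at index $i$ the eigenvalue $2^{-i}$, and do the same for a single score at index $i$. With trigonometric eigenfunctions, the curves are bounded and smooth.

*The minimax law.* By (A1), the first $m$ scores contain only whole blocks. Let $L\le m$ be the number of cosines they use. From now on, $D$, $H$, $\Sigma$, $\psi$ and $\zeta$ refer to all these scores together, and (15) remains valid. Let $\mathcal A_j$ be the direct sum of the matrices $A_j$ over the blocks.

A vector $G\sim N(0,\Sigma)$ can be written as $w+D^Tz$ with independent standard normal $w$ and $z$. Expanding the square gives

$$\|G_j\|^2=m+\operatorname{tr}\mathcal A_j+Q(\mathcal A_j)+E_j,\qquad \operatorname{Var}E_j=2m+4\operatorname{tr}\mathcal A_j.\tag{16}$$

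The $E_j$ are centered, mutually uncorrelated, and uncorrelated with every $Q(\mathcal A_i)$.

For the estimator with $K=m$, the vector $J^{-1/2}W$ is an orthogonal transformation of $(\zeta,\phi(Z))$. Its squared norm is $O(m)$, so the right side of (6) tends to zero. Also $E[Wf_>(Z)]=0$, and hence

$$E\Big\|n^{-1/2}\sum_iJ^{-1/2}W_if_>(Z_i)\Big\|^2=O(m\|f\|_2^2)=O(mn^{-0.4})\to0 .$$

Thus $\|J^{1/2}\Delta\|=o_P(1)$. By (7), (15) and (P4), $\sqrt n(\hat\chi-\chi)$ is within $o(1)$ of $G$ in TV, uniformly on $\Theta_n$.

For the converse, use Lemma 2 with $W=(\xi,\psi(Z))$ and $\Pi=J/\tau^2$. By (6), (8) and (P4), $\tilde G$ is also within $o(1)$ of $G$ in TV. Consequently,

$$\sup_t\big|F_n(t)-P(\|G_j\|^2\le t_j\text{ for all }j)\big|\to0,\tag{17}$$

provided that this prior gives $\Theta_n$ probability tending to one. To check this, put $V=\sum_j\operatorname{tr}\mathcal A_j$. By (15) and the Cauchy–Schwarz inequality,

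$$\begin{gathered}E\|\chi\|^2=\frac{\tau^2(dm+V)}n,\qquad E\|c\|^2=\frac{\tau^2(L+V)}n,\\ \|f\|_\infty+\|f'\|_\infty=O(L^{3/2}\|c\|),\qquad \sum_ll^{2s}f_l^2\le L^{2s}\|c\|^2.\end{gathered}\tag{18}$$

*Part (i).* Take the matrices in (13). By repeating terms, padding with zeros and, if necessary, starting with zero matrices, we may assume that $A_j^{(r)}$ has size $r$. Let $e_r=2^{r^2}$. Place block $r$ at the indices $e_r-r+1,\dots,e_r$, with matrices $e_rA_j^{(r)}$. Then $O(\log m)$ of the first $m$ levels split a block.

For an admissible $m$ with $e_r\le m<e_{r+1}$, we have $L=r(r+1)/2=O(\log m)$ and $V=O(e_r\sqrt r)=O(m\log m)$. Both expectations in (18) are $O(n^{-5/8}\log^2n)$. Hence the prior concentrates on $\Theta_n$, and (17) holds.

Set $a_{mj}=m+\operatorname{tr}\mathcal A_j$ and $b_m=e_r$. Since $m<2^{2r+1}e_r$, we have $\operatorname{Var}E_j=o(e_r^2)$. The blocks before block $r$ contribute variance $O(\sum_{i<r}e_i^2)=o(e_r^2)$ to $Q(\mathcal A_j)$. Therefore (16) gives

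$$\frac{\|G_j\|^2-a_{mj}}{b_m}=Q(A_j^{(r)})+o_P(1),$$

and (13) completes the proof of (i).

*Part (ii).* Write $R-\epsilon I=(\operatorname{tr}B_iB_j)$ with PSD matrices of size $k$. Let $u_1,\dots,u_d$ be the standard basis of $\mathbb R^d$. Fill all the score indices with identical blocks of size $k+d$, using

$$A_j=\gamma B_j\oplus x_ju_ju_j^T .$$

For a sufficiently large fixed $\gamma$, there are $x_j\ge0$ that solve

$$x_j^2+2x_j+k+d+2\gamma\operatorname{tr}B_j=\epsilon\gamma^2 .$$

By (16), the blocks make independent, identically distributed contributions to $(\|G_j\|^2)_j$, each with covariance $2\gamma^2R$. The central limit theorem gives $N(0,R)$, with $a_{mj}=m+\operatorname{tr}\mathcal A_j$ and $b_m=\gamma\sqrt{2m/(k+d)}$.

Here $\operatorname{Cov}(\xi\mid Z)=\Sigma^{-1}$ and $\|\Sigma\|$ is constant, so (A3) holds. Also $L=m$ and $V=O(m)$. By (8) and (18), the prior concentrates on $\Theta_n$ if

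$$m^{9/2}\log n=o(n^{0.6})\qquad\text{and}\qquad m^{2s+3/2}\log n=o(n).$$

Both conditions follow from $m=O(n^{1/(2s+4)})$ and $s\ge2$. □

## 5. Application

The analysis in [3] uses two derivatives of the link and $m=o(n^{1/4})$. Table 2 specializes Theorem 1 to $s=2$.

**Table 2.** Truncation levels within $m=o(n^{1/4})$ at which (1) is uniformly attainable for all designs satisfying (A2)–(A4), for $s=2$.

| Condition on the scores | Threshold $N_n^2$ | Range in which (1) is attainable |
|---|---|---|
| $p=2$ | $n^{2/5}$ | Empty |
| $p=4$ | $n^{2/9}$ | $n^{2/9}\ll m\ll n^{1/4}$ |
| $p=8$ | $n^{2/17}$ | $n^{2/17}\ll m\ll n^{1/4}$ |
| Sub-Gaussian | $\log^2n$ | $\log^2n\ll m\ll n^{1/4}$ |

In general, the range is nonempty exactly when $sp>7$.

The moment condition of [3] concerns the size of the curves, and our bounded design for $p=2$ satisfies it. Take $s=3$ in that design, so that the links have uniformly bounded second derivatives. Then $N_n^2=n^{2/7}$, and no estimator satisfies (1) uniformly for any $m\to\infty$ with $m=o(n^{1/4})$. Moreover, for every fixed $t$, the confidence region

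$$\{\chi:\ n\|\hat\chi_j-\chi_j\|^2\le m+\sqrt{2m}\,t_j\text{ for all }j\}$$

has worst-case coverage tending to zero, whichever estimator is used as its center.

The possible normal limits are explicit for a small number of predictors. For $d\le4$, every PSD matrix with nonnegative entries is a Gram matrix of nonnegative vectors [17], and so belongs to $\mathcal{CS}_d$. With at most four functional predictors, the correlation matrices given by Corollary 2 and Theorem 3 are therefore exactly those with nonnegative entries. With two predictors, as in the application of [3], every limiting correlation in $[0,1]$ occurs in some design whose predictors are uncorrelated.

## 6. Conclusions

In the local Gaussian-error model studied here, with $m=o(n^{1/4})$, the known-link limit is attainable for all well-conditioned designs exactly when $m$ is of larger order than $n^{2/(sp+1)}$, or than $\log^2n$ for sub-Gaussian scores. Without the conditioning assumption, the unknown link can produce every joint limit law compatible with centered Gaussian estimation errors, and no estimator can uniformly improve on that law.

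The lower bounds for $T$ extend to every parameter set containing $\Theta_n$. The matching upper bounds are local, and we have not proved them for the iterative estimator of [3]. Binary and count responses, estimated principal components and further unknown scalar coefficients remain to be studied.
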